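# A Sharp Lower Bound for Residual-Based Wild Bootstrap Inference with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (2025) makes the wild bootstrap valid with many covariates and heteroskedasticity by using the level of the outcome. The test then depends on the nuisance coefficients, and its theory needs a bound on the regression function. We ask whether residuals can do the same job. We consider wild bootstraps with $k$ rounds of resampling that apply fixed, continuous, polynomially bounded functions to each observation's regressor, leverage and residuals, and that report sample averages and bootstrap estimates. Every such procedure is inconsistent in some Gaussian model satisfying Li's assumptions, even when the leverages are close to an arbitrarily small constant. With independent errors, bounded fourth moments and leverages asymptotically at most $h<1/2$, the smallest worst-case error in size and local power has exact order $\varrho^{2k+1}$, where
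$$\varrho=\frac{\sqrt{1-h}-\sqrt{1-2h}}{\sqrt{1-h}+\sqrt{1-2h}}.$$
This order is attained by resampling the regressor as well as the outcome. If only the outcome is resampled, the exact order is $\varrho^{k+1}$.

**Keywords:** Wild Bootstrap, Many Covariates, Heteroskedasticity, Lower Bound.

## 1 Introduction

When the number of controls $q_n$ is proportional to the sample size $n$, each squared residual mixes the variances of many errors. Cattaneo, Jansson and Newey (2018) show that the usual robust variance estimators are then inconsistent; see also Chen (2026a). They undo the mixing by inverting an $n\times n$ matrix, which is possible when all leverages are below $1/2$. Kline, Saggio and Sølvsten (2020) and Jochmans (2022) instead multiply each leave-one-out residual by the outcome $y_i$. Li (2025) builds a wild bootstrap on this product and proves its validity in the proportional regime. That regime is beyond the theory of Mammen (1993), and standard bootstraps can fail in it (El Karoui and Purdom, 2018).

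Using $y_i$ has a cost. The test changes when a linear combination of the controls is added to the outcome, and Li's theorem requires the regression function to be $o_p(\sqrt n)$. The dependence is visible in Li's simulations. Designs A and C differ only in a regression coefficient, yet at $q_n/n=0.1$ the underlying $t$-test rejects 6.7% of the time in one and 9.7% in the other. A natural improvement would be an adjustment computed from residuals alone. One could try a nonlinear transformation of the residuals, a different scale factor, or further rounds of resampling. Further rounds improve accuracy in regular problems (Beran, 1988) and restore validity in some irregular ones (Cavaliere et al., 2024).

We show that no finite combination of these devices is enough. For each number of rounds $k$, we construct two Gaussian models in which the OLS estimator has different variances, while the bootstrap output of every procedure in the class of Section 3 has the same limit law. Li's bootstrap is valid in both. We then find the exact order of the smallest error attainable in the class. The optimal procedure runs two regressions per round. When the leverages stay below $1/2$, it becomes asymptotically exact as $k$ grows slowly, with no restriction on the regression function.

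We know of no earlier lower bound that covers nonlinear or repeated wild resampling with many covariates. The size results of Pötscher and Preinerstorfer (2023) concern fixed samples and let variances approach zero, whereas ours lie in $[1/2,3/2]$. Chen (2026b) studies which covariances residuals identify. Our obstruction is not a failure of identification, since the estimator of Cattaneo et al. (2018) applies to our models when $h<1/2$. Cribari-Neto, Ferrari and Cordeiro (2000) reduce the bias of robust variance estimators by analytic iteration, with few regressors.

Several of our tools come from other fields. The upper bound uses Chebyshev acceleration (Golub and Varga, 1961) and the doubling of degree familiar from Gauss quadrature (Golub and Meurant, 2010). The lower bound adapts the tridiagonal examples of Demko, Moss and Smith (1984) and Nesterov (2004). It tracks a class of algorithms by a recursion for their limit laws, in the manner of Bayati and Montanari (2011) and Celentano, Montanari and Wu (2020).

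## 2 Model and Setup

The data follow
$$y_i=x_i\beta+w_i'\gamma+u_i,\qquad i=1,\dots,n,$$
with $x_i$ scalar and $w_i\in\mathbb R^{q_n}$. Let $W$ have rows $w_i'$, and let $M$ be the orthogonal projection onto the complement of its column space. The leverage of observation $i$ is $1-M_{ii}$. We test $H_0:\beta=\beta_0$ at level $\alpha\in(0,1)$. Throughout, $\beta=\beta_0+b/\sqrt n$ for a fixed $b$, so $b=0$ is the null.

Write $\hat v=Mx$, $\tilde u=M(y-x\beta_0)$ and $\sigma_i^2=E[u_i^2\mid x,W]$, and put
$$S_n=\frac1{\sqrt n}\sum_i\hat v_i\tilde u_i,\qquad \Gamma_n=\frac1n\sum_i\hat v_i^2,\qquad \Sigma_n=\frac1n\sum_i\hat v_i^2\sigma_i^2 .$$
The OLS estimator satisfies $\sqrt n(\hat\beta_n-\beta_0)=S_n/\Gamma_n$. Our benchmark is the oracle test
$$\varphi_n^o=1\{|S_n|>z\sqrt{\Sigma_n}\},\qquad z=\Phi^{-1}(1-\alpha/2).$$
Li (2025) draws bootstrap errors $a_n\omega_i\tilde u_i$. The factor $a_n$ is chosen so that the bootstrap variance of $S_n$ equals $n^{-1}\sum_i\hat v_i^2y_i\tilde u_i/M_{ii}$, apart from a small floor.

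For a leverage bound $h\in(0,1/2]$, let $\varrho$ be as in the abstract and let $\zeta=2/h-3$. Then $\varrho+1/\varrho=2\zeta$, so the Chebyshev polynomial $T_d$ of degree $d$ satisfies $T_d(\zeta)=(\varrho^d+\varrho^{-d})/2$.

## 3 Residual-Based Wild Bootstrap Procedures

A *procedure of depth* $k\ge0$ keeps a vector $Z_{t,i}$, called a record, for each observation. It is specified by functions $\psi_0,\dots,\psi_k$ and $f_1,\dots,f_k$, and by the laws of its random weights.

**Step 1:** Set $Z_{0,i}=(x_i,\hat v_i,M_{ii},\tilde u_i)$. Compute a vector of averages $\hat\theta_0=n^{-1}\sum_i\psi_0(Z_{0,i})$.

**Step 2:** In round $t$, draw new weight vectors $\omega_{t,i}$ and form
$$u^*_{t,i}=f_t(Z_{t-1,i},\hat\theta_{t-1},\omega_{t,i})\in\mathbb R^{B_t}.$$
The $B_t$ coordinates are the errors of $B_t$ bootstrap samples.

**Step 3:** Compute their null-restricted residuals and scores,
$$\tilde u^*_{t,i}=\sum_jM_{ij}u^*_{t,j},\qquad S_t^*=\frac1{\sqrt n}\sum_i\hat v_iu^*_{t,i}.$$
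Set $Z_{t,i}=(Z_{t-1,i},\omega_{t,i},u^*_{t,i},\tilde u^*_{t,i})$ and $\hat\theta_t=n^{-1}\sum_i\psi_t(Z_{t,i})$.

**Step 4:** After running Steps 2–3 for $t=1,\dots,k$, collect the output $J_n=(\hat\theta_0,\dots,\hat\theta_k,S_1^*,\dots,S_k^*)$. Reject with probability $\varphi_n=\varphi(S_n,J_n)$. The rule $\varphi$ is either continuous or of the form $1\{|S_n|>c(J_n)\}$ with $c$ continuous.

The procedure is *outcome-only* if no $f_t$ depends on the entries $(x_i,\hat v_i)$ of the record. Its averages may still involve them.

**Comment 1.** None of these procedures depends on $\gamma$. The null-imposed wild bootstrap with any of the usual leverage corrections (Davidson and Flachaire, 2008) is outcome-only and has depth one, whether or not it is studentized. The double wild bootstrap has depth two. Nonlinear transformations enter through $f_t$, and data-dependent adjustment factors enter through $\hat\theta_{t-1}$.

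**Comment 2.** If $y_i$ is added to $Z_{0,i}$, Li's procedure has this form with $k=1$, up to asymptotically negligible terms. Our lower bounds therefore measure what is lost by removing that one entry.

**Comment 3.** The following *extrapolated bootstrap* will attain the bounds. Start from $e_0=\tilde u$ and $r_0=\hat v$. With independent Rademacher weights, set
$$e_{t,i}=\sum_jM_{ij}\frac{\omega_{t,j}\,e_{t-1,j}}{\sqrt{M_{jj}}},\qquad r_{t,i}=\sum_jM_{ij}\frac{\omega'_{t,j}\,r_{t-1,j}}{\sqrt{M_{jj}}},\qquad t=1,\dots,k.$$
Let $d=2k+1$. For $j=1,\dots,d$, put $t=\min(j-1,k)$, $s=j-1-t$ and
$$\hat g_j=\frac1n\sum_i\frac{r_{s,i}^2\,e_{t,i}^2}{M_{ii}}.$$
Define coefficients $c_j$ and an estimator $\hat\Sigma_n$ by
$$p(\lambda)=\frac{T_d(\zeta-(\zeta+1)\lambda)}{T_d(\zeta)}=1-\sum_{j=1}^dc_j\lambda^j,\qquad \hat\Sigma_n=\max\Big\{\sum_{j=1}^dc_j\hat g_j,\,0\Big\}.\tag{1}$$
The test rejects when $|S_n|>z\hat\Sigma_n^{1/2}$. Its outcome-only version takes $d=k+1$, so that $s=0$ throughout.

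## 4 Asymptotic Theory

The first assumption describes the procedures and the second describes the models. Both are discussed in Appendix A.

**Assumption 1.** The functions $f_t,\psi_t,\varphi$, their dimensions and the weight laws do not depend on $n$. The functions $f_t$ and $\psi_t$ are continuous and polynomially bounded. The vectors $\omega_{t,i}$ are i.i.d. over $i$, are independent of the data and of earlier rounds, and have finite moments of all orders. For all fixed $(Z,\theta)$, $E f_t(Z,\theta,\omega_{t,1})=0$.

**Assumption 2.** Fix $C_0\ge20$. Given $(x,W)$, the errors are independent with mean zero, $\sigma_i^2\ge1/C_0$ and $E[u_i^4\mid x,W]\le C_0$. The leverages satisfy $\max_i(1-M_{ii})\le h+o_p(1)$. With probability approaching one, $\Gamma_n\ge1/C_0$ and $n^{-1}\sum_i\hat v_i^4\le C_0$.

**Theorem 1.** *Let $h\in(0,1/2]$, $k\ge0$ and $d=2k+1$. There are two sequences of models, labelled $+$ and $-$, with the same regressors, with $q_n/n\to h$, and with Gaussian errors whose variances lie in $[1/2,3/2]$, such that the following hold.*

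*(i) Both satisfy Assumption 2. Under $H_0$, with $\gamma=0$ and $\beta_0$ fixed, both satisfy the conditions on the model in Assumptions 1–5 of Li (2025).*

*(ii) $\Gamma_n\to_p\Gamma>0$ and $\Sigma_n\to_p\Sigma_\pm\in(0,2)$, where $\Sigma_+-\Sigma_-\ge c_h\varrho^d$ and $c_h>0$ depends only on $h$.*

*(iii) For every procedure of depth $k$ satisfying Assumption 1 and every $b$,*
$$(S_n,J_n)\to_d(S_\pm,J),\qquad S_\pm\sim N(b\Gamma,\Sigma_\pm).$$
*Here $J$ is independent of $S_\pm$, and its law depends neither on the sign nor on $b$.*

*For outcome-only procedures, the same statements hold with $d=k+1$.*

The conclusion of Li's theorem is therefore out of reach for the whole class.

**Corollary 1.** *For a procedure satisfying Assumption 1, let $t_n=S_n/s(J_n)$ and $t_n^*=s^*(J_n)$, where $s>0$ and $s^*$ are continuous. Let $F_n$ be the cdf of $t_n$, and let $F_n^*$ be the cdf of $t_n^*$ given the sample. Under $H_0$, the statement $\sup_c|F_n(c)-F_n^*(c)|=o_p(1)$ fails in at least one of the two models of Theorem 1.*

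The next result shows that the gap in Theorem 1 has the largest possible order.

**Theorem 2.** *Suppose that Assumption 2 holds with $h<1/2$. For fixed $k$, either version of the extrapolated bootstrap satisfies*
$$|\hat\Sigma_n-\Sigma_n|\le3C_0\varrho^d+o_p(1).$$
*If $k\to\infty$ and $k=o(\log n)$, then $\hat\Sigma_n-\Sigma_n=o_p(1)$, and the test equals $\varphi_n^o$ with probability approaching one. No condition on $\gamma$ or $\beta_0$ is needed.*

To combine the two bounds, define the worst-case error of a test as
$$\mathcal E_h=\sup\ \sup_{b\in\mathbb R}\ \limsup_{n\to\infty}\,|E\varphi_n-E\varphi_n^o|,$$
where the first supremum is over sequences of models satisfying Assumption 2. This criterion counts local power as well as size, because a test that ignores the data can have exact size. Let $R_k(h)$ be the infimum of $\mathcal E_h$ over procedures of depth $k$ satisfying Assumption 1. Let $R_k^{\rm out}(h)$ be the infimum over those that are outcome-only.

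**Theorem 3.** *Let $h\in(0,1/2]$. There are constants $c=c(h,\alpha)>0$ and $C=C(C_0,\alpha)$ such that, for every $k\ge0$,*
$$c\,\varrho^{2k+1}\le R_k(h)\le C\varrho^{2k+1},\qquad c\,\varrho^{k+1}\le R_k^{\rm out}(h)\le C\varrho^{k+1}.$$

The lower bounds do not depend on the numbers of replications $B_t$, while the upper bounds use at most two per round. Thus the attainable order is set by the number of rounds, and resampling the regressor doubles the value of each round. At $h=1/2$ we have $\varrho=1$, and the error stays bounded away from zero at every depth.

The idea behind Theorem 1 is as follows. We split the sample into layers arranged in two chains, with each control involving two adjacent layers. The regressor has a nonzero mean only at the first end of one chain. We perturb the error variances along both chains, with opposite signs, so that the residual variances change only at the far ends. Each round of resampling moves information by one layer. After $k$ rounds on chains of length $2k+1$, no layer has been reached from both ends. The procedure can detect both perturbations, but cannot tell which belongs to the chain where the regressor has a nonzero mean.

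## 5 Numerical Illustration

The constants in Theorem 1 are not optimized. Appendix B also gives a variant of the construction in which $\Sigma_+/\Sigma_-$ is arbitrarily close to
$$\frac{T_d(\zeta)+1}{T_d(\zeta)-1},\qquad h<1/2.\tag{2}$$
These models satisfy Li's assumptions and part (iii) of Theorem 1, although they need a larger $C_0$. Table 1 evaluates (2). Its entries are computed from the formula and are not simulations.

| $h$ | 1/4 | 1/3 | 0.40 | 0.45 | 0.48 |
|---|---|---|---|---|---|
| $d=1$ | 1.500 | 2.000 | 3.000 | 5.500 | 13.000 |
| $d=2$ | 1.042 | 1.125 | 1.333 | 1.920 | 3.769 |
| $d=3$ | 1.004 | 1.020 | 1.080 | 1.298 | 2.080 |
| $d=5$ | 1.000 | 1.001 | 1.006 | 1.043 | 1.261 |

*Table 1: Ratios of true variances that the bootstrap output cannot distinguish.*

The row $d=1$ applies to procedures without resampling. The row $d=2$ applies to the usual studentized wild bootstrap and its outcome-only modifications of depth one. At $h=0.45$, these cannot separate two variances whose ratio is nearly two. The row $d=3$ applies to the double wild bootstrap and to every procedure of depth one, and the row $d=5$ to every procedure of depth two.

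## 6 Conclusion

Within the class of Section 3, the outcome level in Li's procedure cannot be replaced by functions of the residuals or by a fixed number of further bootstrap rounds. When the leverages stay below $1/2$, the unavoidable error decays geometrically in the number of rounds, and the extrapolated bootstrap attains the best order.

The lower bound does not cover the pairs bootstrap, procedures that reuse weights across rounds in violation of Assumption 1, or procedures that read off-diagonal entries of $M$. Whether a similar bound holds for every $\gamma$-invariant procedure that runs a bounded number of arbitrarily chosen regressions is left open.

---

# Supplementary Appendix

Appendix A comments on the assumptions. Appendix B proves Theorem 1, Corollary 1 and formula (2). Appendices C and D prove Theorems 2 and 3. We write $\nu[g]$ for the integral of $g$ under $\nu$.

## A Discussion on Assumptions

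The defining restriction in Assumption 1 is that bootstrap errors are independent across observations and centered, given everything computed before. Gaussian, Rademacher and Mammen weights are all allowed.

In the models of Theorem 1, $M_{ii}\to1-h$ uniformly and the averages converge to constants. Functions such as $1/M_{ii}$, or ratios whose denominators have nonzero limits, can therefore be truncated without asymptotic effect. In Comment 3 we likewise read $M_{ii}$ in denominators as $\max(M_{ii},1/2)$. For $h<1/2$ this changes nothing, with probability approaching one.

The lower bounds use only the limit in Theorem 1(iii). They are unchanged if $o_p(1)$ terms are added to $J_n$, as happens when standard errors use unrestricted residuals. They also hold for any rule $\varphi$ that is almost everywhere continuous under the limit law. This includes rules based on calibrated $p$-values when ties have limiting probability zero.

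Assumption 2 is narrower than Li's setting in that it takes the linear model to be exact, the errors to be independent and the leverages to be at most $h$. This strengthens the lower bounds and limits the scope of Theorem 2. It is wider in that it leaves the regression function unrestricted.

## B Proof of Theorem 1

### B.1 A perturbation that is invisible except at one end

Take positive numbers $\kappa_0,\dots,\kappa_{d-1}$ with sum $\bar\kappa$, and set $\kappa_{-1}=\kappa_d=0$. Let $\mathcal P$ be the stochastic matrix on $\{0,\dots,d\}$ with
$$\mathcal P_{a,a+1}=\frac{\kappa_a}{\kappa_{a-1}+\kappa_a},\qquad \mathcal P_{a,a-1}=\frac{\kappa_{a-1}}{\kappa_{a-1}+\kappa_a}.$$
Put
$$\pi_a=\frac{\kappa_{a-1}+\kappa_a}{4\bar\kappa},\qquad \mathcal K=\frac h2(\zeta I+\mathcal P).$$
Then $\sum_a\pi_a=1/2$ and $\pi_0\le1/4$, and the rows of $\mathcal K$ sum to $1-h$.

Define $H_0=1$, and define $H_1,\dots,H_d$ by $(\mathcal PH)_a=\zeta H_a$ for $a<d$. This equation reads
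$$\kappa_a(H_{a+1}-H_a)=(\zeta-1)(\kappa_{a-1}+\kappa_a)H_a+\kappa_{a-1}(H_a-H_{a-1}).$$
Since $\zeta\ge1$, $H$ is nondecreasing. Hence $G_a=(-1)^aH_a/H_d$ satisfies
$$|G_a|\le1,\qquad G_0=1/H_d,\qquad(\mathcal KG)_a=0\quad\text{for }a<d.\tag{3}$$

Equal $\kappa_a$ give $H_a=T_a(\zeta)$, but then $\pi_0=1/(4d)$. The next choice avoids losing this factor of $d$.

**Lemma 1.** *The $\kappa_a$ can be chosen so that $\pi_0\ge1/56$ and $H_d\le C_h\varrho^{-d}$, with $C_h$ depending only on $h$.*

*Proof.* Let $\ell_a=1/(a+1)+1/(d-a+1)$ and $\kappa_a=\ell_a\ell_{a+1}$. Then $\kappa_0\ge1/2$ and $\bar\kappa\le\sum_a\ell_a^2\le4\sum_{j\ge1}j^{-2}<7$, so $\pi_0\ge1/56$.

If $h=1/2$, then $\zeta=\varrho=1$ and $H\equiv1$. Suppose that $h<1/2$. For $0<a<d$, write $\ell_{a-1}+\ell_{a+1}=2(1+\delta_a)\ell_a$. The identity
$$\frac1{j-1}+\frac1{j+1}=\frac2j\Big(1+\frac1{j^2-1}\Big)$$
gives
$$0\le\delta_a\le\frac1{a(a+2)}+\frac1{(d-a)(d-a+2)},\qquad\sum_a\delta_a\le\frac32 .$$

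The positive sequence $Y_a=\ell_aH_a$ satisfies $Y_{a+1}+Y_{a-1}=2\zeta(1+\delta_a)Y_a$. Put $\eta_a=\varrho Y_{a+1}/Y_a$. Because $2\zeta\varrho=1+\varrho^2$ and $\ell_1\le\ell_0$, we have $\eta_0=\varrho\zeta\ell_1/\ell_0\le1$. For $0<a<d$,
$$\eta_a-1=(1+\varrho^2)\delta_a+\varrho^2(1-1/\eta_{a-1})\le2\delta_a+\varrho^2(\eta_{a-1}-1)_+ .$$
Summing gives $\sum_a(\eta_a-1)_+\le3/(1-\varrho^2)$. Since $\ell_d=\ell_0$,
$$\varrho^dH_d=\prod_{a<d}\eta_a\le\exp\{3/(1-\varrho^2)\}.\qquad\blacksquare$$

### B.2 The controls

Partition the observations into two chains, each with layers $0,\dots,d$. In each chain, layer $a$ has $n_a=\pi_an+O(1)$ observations. Let $a(i)$ denote the layer of observation $i$. Extend $\mathcal K$ to all $2(d+1)$ layers by setting it to zero between different chains.

**Lemma 2.** *There are nonrandom matrices $W$ with orthonormal columns and $q_n/n\to h$, whose columns sum to zero on every layer, such that, uniformly in $i\ne j$ and for every layer $c$,*
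$$M_{ii}\to1-h,\qquad M_{ij}\to0,\qquad\sum_{l\in c}M_{il}^2-\mathcal K_{a(i),c}\to0,\qquad\sum_{l\in c}M_{il}M_{jl}\to0.\tag{4}$$

*Proof.* We build each chain separately. Since $2h\le1$, there are integers $m_a=h\kappa_an/(2\bar\kappa)+O(1)$ with $m_{-1}=m_d=0$ and $m_{a-1}+m_a<n_a$.

In layer $a$, take an orthonormal basis of the vectors that sum to zero, and rotate it by a Haar element of $SO(n_a-1)$, independently across layers. Let $A_a$ consist of its first $m_a$ vectors and $D_a$ of the next $m_{a-1}$. For $a<d$, let $W_a$ be the $n\times m_a$ matrix that equals $A_a/\sqrt2$ on layer $a$, equals $D_{a+1}/\sqrt2$ on layer $a+1$, and is zero elsewhere. Let $W$ collect these blocks from both chains. Its columns are orthonormal because $A_a'D_a=0$, and $q_n/n\to h$.

We use concentration on $SO(N)$ (Meckes, 2019, Theorem 5.17). For $N\ge3$, a function that is $L$-Lipschitz in the Frobenius norm deviates from its Haar mean by more than $s$ with probability at most $2\exp(-c'Ns^2/L^2)$, where $c'>0$ is absolute.

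Every entry of $A_aA_a'$ is 2-Lipschitz, and
$$E[A_aA_a']=\frac{m_a}{n_a-1}\Big(I-\frac{\mathbf 1\mathbf 1'}{n_a}\Big).$$
The same holds for $D_aD_a'$ with $m_{a-1}$ in place of $m_a$. Given $D_{a+1}$, every entry of $A_aD_{a+1}'$ is 1-Lipschitz with mean zero. By a union bound, we can fix a realization in which all these entries are within $O(\sqrt{\log n/n})$ of their means. In that realization:

- the diagonal entries of $A_aA_a'$ tend to $2h\mathcal P_{a,a+1}$;
- the diagonal entries of $D_aD_a'$ tend to $2h\mathcal P_{a,a-1}$;
- all off-diagonal entries of $W_aW_a'$ tend to zero.

As $M=I-WW'$, the first two claims in (4) follow.

For $i$ in layer $a$,
$$\sum_{l\in a+1}M_{il}^2=\tfrac14(A_aA_a')_{ii}\to\tfrac h2\mathcal P_{a,a+1},$$
and similarly for layer $a-1$. Layers further away contribute nothing. Since $\sum_lM_{il}^2=M_{ii}$, layer $a$ contributes $1-3h/2=\mathcal K_{aa}$ in the limit. This is the third claim.

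Finally, let $\Pi_c$ be the coordinate projection onto layer $c$. Then
$$M\Pi_cM=\Pi_c-WW'\Pi_c-\Pi_cWW'+\tfrac12(W_{c-1}W_{c-1}'+W_cW_c'),$$
where absent blocks are zero. Its off-diagonal entries tend to zero, which is the fourth claim. $\blacksquare$

### B.3 The two models

Fix $\tau>0$ and $\epsilon\in(0,1)$. Let $Q_i=\tau$ on layer 0 of the first chain and $Q_i=0$ elsewhere. Set $x_i=Q_i+V_i$, with $V_i$ i.i.d. $N(0,1)$. Since $W'Q=0$, we have $\hat v=Q+MV$.

The errors are independent centered Gaussian variables, independent of $V$. In model $\pm$, their variance on layer $a$ is
$$\sigma_a^2=1\pm\epsilon G_a\ \text{ in the first chain},\qquad\sigma_a^2=1\mp\epsilon G_a\ \text{ in the second chain}.$$

We check Li's assumptions under $H_0$, with $\gamma=0$ and $\beta_0$ fixed.

- The pairs $(u_i,V_i)$ are independent with bounded fourth moments, and $\sigma_i^2\ge1-\epsilon$.
- $W$ has full column rank. Both $n^{-1}E\|MV\|^2$ and $\min_iM_{ii}$ tend to $1-h$.
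- There is no approximation error. Li's variable $Q_i$ is our $Q_i$, which is bounded, and $MQ=Q$.
- The vectors $\hat v$, $x\beta_0$ and $x\beta_0+(I-M)u$ have Gaussian entries with bounded means and variances. Their largest entries are therefore $O_p(\sqrt{\log n})$.

These facts give all the conditions on the model in Li's Assumptions 1–5.

### B.4 The limit law of the records

Call an array $(Z_i)_{i\le n}$ *regular with laws* $(\nu_a)$ if two conditions hold. First, $\sup_{n,i}E\|Z_i\|^m<\infty$ for every $m$. Second, for any sequences $i_n\ne j_n$ in fixed layers $a$ and $c$, possibly equal, $(Z_{i_n},Z_{j_n})$ converges in law to $\nu_a\otimes\nu_c$. Write $\bar\nu=\sum_a\pi_a\nu_a$, where the sum runs over the layers of both chains.

**Lemma 3.** *Let $(Z_i)$ be regular, and let $\hat\theta\to_p\theta$, a constant, with all moments of $\hat\theta$ bounded. Let $g$ be continuous and polynomially bounded. If nonrandom weights satisfy $\sum_l|\alpha_l|=O(1)$ and $\max_l|\alpha_l|\to0$, then*
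$$\sum_l\alpha_l\big\{g(Z_l,\hat\theta)-\nu_{a(l)}[g(\cdot,\theta)]\big\}\to0\quad\text{in }L^2 .$$

*Proof.* Expand the square. The diagonal terms sum to $O(\sum_l\alpha_l^2)=o(1)$. Along any sequence of distinct pairs in fixed layers, the expected product of the two braces tends to zero, by weak convergence and uniform integrability. It therefore tends to zero uniformly over distinct pairs. $\blacksquare$

The initial records are jointly Gaussian, and $\tilde u=Mu+b\hat v/\sqrt n$. By (4), their covariances across distinct observations vanish. So they are regular. Under the limit law $\nu_{0,a}$, the entry $M_{ii}$ equals $1-h$, and, independently,
$$(x,\hat v)\sim N\left(\begin{pmatrix}Q_a\\Q_a\end{pmatrix},\begin{pmatrix}1&1-h\\1-h&1-h\end{pmatrix}\right),\qquad\tilde u\sim N\big(0,(\mathcal K\sigma^2)_a\big).\tag{5}$$
These laws do not depend on $b$.

Let $\Omega_t(Z,\theta)=E[f_t(Z,\theta,\omega_{t,1})f_t(Z,\theta,\omega_{t,1})']$. This function is continuous and polynomially bounded. Let $\mathcal K^\circ=\mathcal K-(1-h)^2I$, which has nonnegative entries.

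**Lemma 4.** *For each $t\le k$, the array $(Z_{t,i})$ is regular with some laws $(\nu_{t,a})$, and $\hat\theta_t\to_p\theta_t=\bar\nu_t[\psi_t]$. For $t\ge1$, $\nu_{t,a}$ is the law of*
$$\big(Z,\ \omega,\ U,\ (1-h)U+\xi\big),\qquad U=f_t(Z,\theta_{t-1},\omega),\tag{6}$$
*where $Z\sim\nu_{t-1,a}$, the weight $\omega$, and*
$$\xi\sim N\Big(0,\sum_c\mathcal K^\circ_{ac}\,\nu_{t-1,c}[\Omega_t(\cdot,\theta_{t-1})]\Big)\tag{7}$$
*are independent. Moreover, given the data and the earlier rounds, the law of $S_t^*$ converges weakly in probability to $N(0,\bar\nu_{t-1}[\hat v^2\Omega_t(\cdot,\theta_{t-1})])$.*

*Proof.* Suppose that $(Z_{t-1,i})$ is regular. Lemma 3 gives $\hat\theta_{t-1}\to_p\theta_{t-1}$, and Jensen's inequality bounds its moments. Hence the vectors $U_l=u^*_{t,l}$ have bounded moments of every order. Given the past, they are independent and centered. The Marcinkiewicz–Zygmund inequality and $\sum_lM_{il}^2\le1$ then bound all moments of $\tilde u^*_{t,i}$.

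For $i\ne j$, write
$$\tilde u^*_{t,i}=M_{ii}U_i+M_{ij}U_j+\xi_i,\qquad\xi_i=\sum_{l\ne i,j}M_{il}U_l,$$
and define $\xi_j$ in the same way. The term $M_{ij}U_j$ is $o_p(1)$.

Condition on the past and on $\omega_{t,i},\omega_{t,j}$. Then $(\xi_i,\xi_j)$ is a sum of independent centered vectors. The variance of $\xi_i$ and its covariance with $\xi_j$ are
$$\sum_{l\ne i,j}M_{il}^2\,\Omega_t(Z_{t-1,l},\hat\theta_{t-1})\qquad\text{and}\qquad\sum_{l\ne i,j}M_{il}M_{jl}\,\Omega_t(Z_{t-1,l},\hat\theta_{t-1}).$$
In both sums, the absolute weights add to at most one and their maximum tends to zero. By Lemma 3 and (4), the first sum converges in probability to the matrix in (7), and the second to zero. Also,
$$\sum_{l\ne i,j}(M_{il}^4+M_{jl}^4)\,E\|U_l\|^4\to0.$$
By Lyapunov's theorem, the conditional law of $(\xi_i,\xi_j)$ converges in probability to a nonrandom product of two Gaussian laws. The pair is therefore asymptotically independent of the conditioning variables. Together with regularity at round $t-1$, this gives (6) and regularity at round $t$.

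Finally, $S_t^*$ is conditionally a sum of independent centered vectors, with variance $n^{-1}\sum_l\hat v_l^2\Omega_t(Z_{t-1,l},\hat\theta_{t-1})$. Lemma 3 gives the limit of this variance. The sum of the fourth moments is $O(1/n)$, so Lyapunov's theorem applies again. $\blacksquare$

### B.5 Completion of the proof

By Lemma 3 and (5),
$$\Gamma=1-h+\pi_0\tau^2,\qquad\Sigma_\pm=1-h+\pi_0\tau^2(1\pm\epsilon/H_d).\tag{8}$$
Here the terms $(1-h)\pi_a\epsilon G_a$ cancel between the two chains. Given $x$, $S_n$ has law $N(b\Gamma_n,\Sigma_n)$. Conditioning round by round in Lemma 4 shows that $(S_n,J_n)\to_d(S_\pm,J)$, with $J$ independent of $S_\pm$. The law of $J$ is determined by $\bar\nu_0,\dots,\bar\nu_k$. For (iii), it remains to show that these pooled laws agree in the two models.

Give each chain a type $(\iota,\varsigma)$. Here $\iota\in\{0,1\}$ says whether $Q$ is nonzero on its layer 0, and $\varsigma\in\{+,-\}$ is the sign in front of $\epsilon G$. Model $+$ has types $(1,+)$ and $(0,-)$. Model $-$ has types $(1,-)$ and $(0,+)$. By (3), $(\mathcal K\sigma^2)_a=1-h$ for $a<d$. So the initial law (5) depends on $\iota$ only at $a=0$, and on $\varsigma$ only at $a=d$.

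Run the recursion (6)–(7) for all four types, using the constants $\theta_t$ of model $+$. Call the results $\nu_{t,a}^{\iota,\varsigma}$. Since $\mathcal K^\circ$ is tridiagonal, induction on $t$ shows that $\nu_{t,a}^{\iota,\varsigma}$ does not depend on $\iota$ when $a>t$, and does not depend on $\varsigma$ when $a<d-t$. If $d=2k+1$ and $t\le k$, every $a$ meets one of these conditions. In either case,
$$\nu_{t,a}^{1,+}+\nu_{t,a}^{0,-}=\nu_{t,a}^{1,-}+\nu_{t,a}^{0,+}.\tag{9}$$

At $t=0$, (9) shows that $\bar\nu_0$, and hence $\theta_0$, is the same in both models. If $\theta_0,\dots,\theta_{t-1}$ agree, the right side of (9) consists of the true limit laws in model $-$. Then $\bar\nu_t$ and $\theta_t$ agree as well. This proves (iii).

For an outcome-only procedure, delete $(x,\hat v)$ from the record. The laws of the remaining entries follow a closed recursion whose initial values do not depend on $\iota$. These entries stay independent of $(x,\hat v)$ under every $\nu_{t,a}$. Thus $\nu_{t,a}^{\iota,\varsigma}$ does not depend on $\iota$ for any $a\ge1$. At $a=0$, it does not depend on $\varsigma$ as long as $t<d$. So (9), and with it (iii), holds with $d=k+1$.

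Now take $\tau=1$, $\epsilon=1/2$ and the $\kappa_a$ of Lemma 1. By (8), $0<\Sigma_\pm<2$ and
$$\Sigma_+-\Sigma_-=\pi_0/H_d\ge\varrho^d/(56C_h).$$
This is (ii). Also $\Gamma\ge1/2$, $Eu_i^4\le27/4$, and the limit of $n^{-1}\sum_i\hat v_i^4$ is at most 10. So Assumption 2 holds, and Section B.3 gives the rest of (i). $\blacksquare$

To obtain (2), take equal $\kappa_a$, so that $H_d=T_d(\zeta)$. Then let $\tau$ be large and $\epsilon$ close to one in (8).

*Proof of Corollary 1.* Suppose that the statement holds in both models. By bounded convergence, $\sup_c|F_n(c)-EF_n^*(c)|\to0$. So $t_n$ has the same weak limit as $t_n^*$, namely $s^*(J)$. It follows that $S_+/s(J)$ and $S_-/s(J)$ have the same law. But independence and $\Sigma_+>\Sigma_-$ give $P(|S_+|\le s(J))<P(|S_-|\le s(J))$, a contradiction. $\blacksquare$

## C Proof of Theorem 2

Condition on $(x,W)$. We work on the event that $\min_iM_{ii}\ge1/2$ and the bounds on $\hat v$ in Assumption 2 hold, whose probability tends to one. The constant $C_1$ below depends only on $C_0$ and may change from line to line.

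Define
$$K_{ij}=\frac{M_{ij}^2}{M_{ii}},\qquad\langle f,g\rangle=\frac1n\sum_iM_{ii}f_ig_i,\qquad\mathsf s(f)_i=\frac{f_i^2}{M_{ii}}.$$
The matrix $K$ is stochastic and is self-adjoint for this inner product. It is therefore a contraction both in the associated norm and in the maximum norm. Put $g_j=\langle\mathsf s(\hat v),K^j\sigma^2\rangle$, so that $g_0=\Sigma_n$.

**The approximation error.** For any vector $f$,
$$n\langle f,Kf\rangle=\sum_i(2M_{ii}-1)f_i^2+\sum_{i,j}\{(I-M)_{ij}\}^2f_if_j .$$
The last sum is nonnegative by the Schur product theorem. Hence the spectrum of $K$ lies in $[\lambda_h-o_p(1),1]$, where $\lambda_h=(1-2h)/(1-h)$.

The map $\lambda\mapsto\zeta-(\zeta+1)\lambda$ sends $[\lambda_h,1]$ onto $[-1,1]$. We have $|T_d|\le1$ on $[-1,1]$, $T_d(s)\le(s+\sqrt{s^2-1})^d$ for $s\ge1$, and $T_d(\zeta)\ge\varrho^{-d}/2$. The squared norms of $\mathsf s(\hat v)$ and $\sigma^2$ are at most $2C_0$ and $C_0$. By (1),
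$$\Big|\Sigma_n-\sum_jc_jg_j\Big|=|\langle\mathsf s(\hat v),p(K)\sigma^2\rangle|\le3C_0\{\varrho+o_p(1)\}^d,\tag{10}$$
where the $o_p(1)$ term does not depend on $d$. All roots of $p$ lie in $[\lambda_h,1]$ and $p(0)=1$, so
$$\sum_j|c_j|\le(1+1/\lambda_h)^d.\tag{11}$$

**The sampling error.** Let $X$ have independent centered entries, and let $A=M\operatorname{diag}(f)M$. Then $\langle f,\mathsf s(MX)\rangle=X'AX/n$. Expanding the moments gives
$$E(MX)_i^4\le4\sum_lM_{il}^2EX_l^4,\qquad\operatorname{Var}(X'AX)\le2\sum_i(A^2)_{ii}EX_i^4 .\tag{12}$$
Moreover, $\sum_i(A^2)_{ii}\le\sum_if_i^2$ and $\max_i(A^2)_{ii}\le\max_if_i^2$.

First take $b=0$, so that $e_0=Mu$. Apply the first bound in (12) conditionally in each round. For $t\le k$, this gives
$$\max_iEe_{t,i}^4\le C_1^{k+1},\qquad\frac1n\sum_iEr_{t,i}^4\le C_1^{k+1}.\tag{13}$$
Define
$$\Delta_0=\mathsf s(e_0)-K\sigma^2,\qquad\Delta_l=\mathsf s(e_l)-K\mathsf s(e_{l-1}),\qquad\Delta'_l=\mathsf s(r_l)-K\mathsf s(r_{l-1}).$$
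Each is centered given the earlier terms of its own sequence. For $j=s+t+1$, we have $\hat g_j=\langle\mathsf s(r_s),\mathsf s(e_t)\rangle$. Telescoping and self-adjointness give
$$\hat g_j-g_j=\sum_{l=0}^t\langle K^{t-l}\mathsf s(r_s),\Delta_l\rangle+\sum_{l=1}^s\langle K^{j-l}\sigma^2,\Delta'_l\rangle .$$

In the first sum, $f=K^{t-l}\mathsf s(r_s)$ is independent of the sequence $(e_l)$, and $E\sum_if_i^2\le C_1^{k+1}n$. By (12) and the first bound in (13), each term has second moment at most $C_1^{k+1}/n$.

In the second sum, $f=K^{j-l}\sigma^2$ has $\max_if_i^2\le C_0$. By (12) and the second bound in (13), each term again has second moment at most $C_1^{k+1}/n$.

For $b\ne0$, linearity shows that $e_t$ changes by $bn^{-1/2}$ times a vector distributed as $r_t$. Hölder's inequality and (13) bound the effect on $\hat g_j$. Altogether,
$$E|\hat g_j-g_j|\le C_1^{k+1}(1+b^2)\,n^{-1/2}.\tag{14}$$
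By (11) and (14), $\sum_jc_j(\hat g_j-g_j)=o_p(1)$ whenever $k$ is fixed or $k=o(\log n)$. Truncation at zero only moves the estimate closer to $\Sigma_n$. With (10), this proves both claims about $\hat\Sigma_n$.

**The test.** We have $\Sigma_n\ge C_0^{-2}$ and $n^{-2}\sum_i\hat v_i^4Eu_i^4=O(1/n)$. So $(S_n-b\Gamma_n)/\sqrt{\Sigma_n}$ is conditionally asymptotically standard normal.

Suppose that $|\hat\Sigma_n-\Sigma_n|\le\delta+o_p(1)$ for a constant $\delta\ge0$. The test can differ from $\varphi_n^o$ only when $|S_n|/\sqrt{\Sigma_n}$ is within $zC_0^2\delta+o_p(1)$ of $z$. The normal density is less than $1/2$, so
$$\limsup_nP(\varphi_n\ne\varphi_n^o)\le2zC_0^2\,\delta .\tag{15}$$
Taking $\delta=0$ gives the last claim. $\blacksquare$

## D Proof of Theorem 3

For $h<1/2$, the upper bounds follow from (15) with $\delta=3C_0\varrho^d$. For $h=1/2$, they are trivial because $\varrho=1$.

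For the lower bounds, fix a procedure and take the two models of Theorem 1, with the appropriate $d$. Put $\bar\varphi(s)=E\varphi(s,J)$. The rule $\varphi$ is almost everywhere continuous under the limit law, since $S_\pm$ has a density and is independent of $J$. With $N$ standard normal, the rejection probabilities of the procedure and of the oracle converge to
$$\mathsf p_\pm(b)=E\bar\varphi\big(b\Gamma+\sqrt{\Sigma_\pm}N\big),\qquad\mathsf p^o_\pm(b)=P\big(|b\Gamma+\sqrt{\Sigma_\pm}N|>z\sqrt{\Sigma_\pm}\big).$$

Average these functions over a random $b$ with $b\Gamma\sim N(0,\Sigma_+-\Sigma_-)$. This gives
$$E\,\mathsf p_-(b)=\mathsf p_+(0),\qquad E\,\mathsf p_-^o(b)=2\Phi\big(-z\sqrt{\Sigma_-/\Sigma_+}\big).$$
Since $\mathsf p_+^o(0)=\alpha$,
$$2\Phi\big(-z\sqrt{\Sigma_-/\Sigma_+}\big)-\alpha=\{\mathsf p_+(0)-\alpha\}+E\{\mathsf p_-^o(b)-\mathsf p_-(b)\}\le2\mathcal E_h .$$
The left side is at least
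$$2z\Phi'(z)\big(1-\sqrt{\Sigma_-/\Sigma_+}\big)\ge z\Phi'(z)\,\frac{\Sigma_+-\Sigma_-}{\Sigma_+}\ge\tfrac12z\Phi'(z)\,c_h\varrho^d .$$
Thus the procedure either over-rejects in model $+$ or loses power in model $-$, by at least $z\Phi'(z)c_h\varrho^d/4$. Taking $d=2k+1$ in general, and $d=k+1$ for outcome-only procedures, completes the proof. $\blacksquare$
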